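# Exact conditions for strong convergence of a slowly damped Tikhonov regularized primal-dual system with arbitrary extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Hu and Fang introduced an inertial primal-dual system for linearly constrained convex optimization, with damping $\alpha/t^q$, time scaling $t^s$, Tikhonov coefficient $c/t^p$ and extrapolation $\theta t^q$. They proved strong convergence to the minimal norm primal-dual solution when $\theta>1/\alpha$, $p<1-q$ and $p-q-1<s<1-3q$. We determine all values of the six parameters for which this conclusion holds for every problem, critical cases included. The exponents must satisfy $p-q-1\le s<p+2-4q$. In this range, every $\theta>0$ is admissible if $|2q+s|>p$. The threshold for $\theta$ is $1/\alpha$ if $-p\le 2q+s<p$, and $1/(\alpha+c)$ if $2q+s=p$. We also obtain an optimal estimate of the distance to the Tikhonov path, and faster rates for the primal-dual gap, the objective residual and the feasibility violation.

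**Keywords:** Linearly constrained convex optimization; Inertial primal-dual dynamics; Tikhonov regularization; Extrapolation threshold; Strong convergence; Minimal norm solution.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad Ax=b.\tag{1}$$

Here $\mathcal X,\mathcal Y$ are real Hilbert spaces, $f:\mathcal X\to\mathbb R$ is convex and of class $C^1$, $A:\mathcal X\to\mathcal Y$ is bounded and linear, and $b\in\mathcal Y$. Its Lagrangian is $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$.

In the unconstrained case, inertial dynamics go back to Polyak [2], and Su et al. [3] connected vanishing damping with Nesterov's method. A slowly vanishing Tikhonov term steers such dynamics to the minimizer of least norm. This was shown for constant damping by Attouch and Czarnecki [4], and for slowly vanishing damping by Attouch et al. [5] and László [6].

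For problem (1), Zeng et al. [7] and Boţ and Nguyen [8] studied systems with inertia in both variables, whereas He et al. [9, 10] used a first-order dual equation. Regularizing the primal equation alone led in [11] to strong convergence along a sequence of times. Chbani et al. [12] regularized both equations and obtained convergence of the whole trajectory. Their system is the case $q=0$, $s=p$ of the following system of Zhu, Hu and Fang [1]:

$$\begin{cases}\ddot x(t)+\dfrac{\alpha}{t^q}\dot x(t)+t^s\Big(\nabla f(x(t))+A^*\lambda(t)+\dfrac c{t^p}x(t)\Big)=0,\\[2mm] \dot\lambda(t)-t^{q+s}\Big(A\big(x(t)+\theta t^q\dot x(t)\big)-b-\dfrac c{t^p}\lambda(t)\Big)=0,\end{cases}\qquad t\ge t_0>0.\tag{2}$$

The main theorem of [1], Theorem 3.1 there, gives convergence rates and strong convergence to the minimal norm saddle point of $\mathcal L$ when $0\le q<1$ and

$$\theta>\frac1\alpha,\qquad 0<p<1-q,\qquad p-q-1<s<1-3q.\tag{3}$$

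Later work has mostly modified the system. Sun et al. [13] added a variable mass and Hessian damping, with an extrapolation coefficient determined by the other coefficients. Ma et al. [14] allowed implicit Hessian damping and general coefficient functions. When specialized to (2), their hypotheses still require $\alpha\theta>1$ and $p<1-q$. Li and Xiao [15, 16] proved strong convergence and little-$o$ rates for other regularized dynamics. To our knowledge, the convergence of (2) for $\theta\le1/\alpha$ has not been analyzed.

We keep system (2) unchanged. We say that it has the *selection property* for given parameters if, for every problem (1) with a saddle point, every solution on $[t_0,+\infty)$ converges strongly to the saddle point of minimal norm. Our contributions are the following.

**(a)** We characterize the selection property in terms of $\alpha,\theta,c,p,q,s$ (Theorem 4.1). It requires $p-q-1\le s<p+2-4q$, and within this range it depends on $\theta$ as follows.

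| Range of $m=2q+s$ | Holds for | Fails for |
|---|---|---|
| $m<-p$ | every $\theta>0$ | no $\theta>0$ |
| $-p\le m<p$ | $\theta>1/\alpha$ | $\theta<1/\alpha$ |
| $m=p$ | $\theta>1/(\alpha+c)$ | $\theta<1/(\alpha+c)$ |
| $m>p$ | every $\theta>0$ | no $\theta>0$ |

Both threshold values of $\theta$ are settled as well. In particular, for small $\theta$, increasing $s$ can first destroy convergence and then restore it.

**(b)** We improve the rates of [1], also under (3) (Theorems 3.1 and 3.2, Remark 3.1). For $m>p$, and for $m=p$ above the threshold, we find the leading terms of the feasibility violation and the objective residual for every $p>0$.

Our energy extends that of [1] in two ways. First, the velocity enters with a free weight instead of $\theta$, in the spirit of Popov's multiplier in absolute stability theory [17]. Second, the dual part involves the multiplier shifted by the scaled constraint error. A similar combination appears, through an integration by parts, in the feasibility estimates of [10] and [1, Lemma 3.2]. For the negative results we use Chetaev's method [17] and an extension theorem of Azagra et al. [18]. Constructing convex examples by interpolation is a known technique; see [19, 20].

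Section 2 states the parameter condition and collects three lemmas. Section 3 proves convergence and the rates. Section 4 gives the counterexamples that complete the characterization.

## 2. Preliminary results

**Assumption 2.1.** The data $f,A,b$ are as in Section 1, the set $\Omega$ of saddle points of $\mathcal L$ is nonempty, and
$$\alpha,\theta,c,p>0,\qquad 0\le q<1,\qquad s\in\mathbb R.$$

A solution of (2) always means a classical solution on $[t_0,+\infty)$. Let $z^*=(x^*,\lambda^*)$ be the element of $\Omega$ of minimal norm, so that $\nabla f(x^*)=-A^*\lambda^*$ and $Ax^*=b$. Put $\epsilon=ct^{-p}$ and
$$\mathcal L_t(x,\lambda)=\mathcal L(x,\lambda)+\frac\epsilon2\big(\|x\|^2-\|\lambda\|^2\big).$$
The unique saddle point $z_t=(x_t,\lambda_t)$ of $\mathcal L_t$ is characterized by

$$\nabla f(x_t)+A^*\lambda_t+\epsilon x_t=0,\qquad Ax_t-b=\epsilon\lambda_t.\tag{4}$$

Throughout, $m=2q+s$.

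**Condition (S).** We have

$$p-q-1\le s<p+2-4q,\tag{5}$$

and one of the following holds:

- **(S1)** $|m|>p$.
- **(S2)** $-p\le m<p$ and $\alpha\theta>1$.
- **(S3)** $-p\le m<p$, $\alpha\theta=1$, and at least one of the relations $s>p-q-1$, $\ m<0$, $\ c>q$, $\ (m,c)=(0,q)$ is true.
- **(S4)** $m=p$ and $(\alpha+c)\theta>1$.
- **(S5)** $m=p$, $(\alpha+c)\theta=1$, and either $2p<1-q$ or $(p,q)=(\frac12,0)$.

We work in the time $\tau=t^{1-q}/(1-q)$, with initial value $\tau_0$. A prime denotes $d/d\tau=t^q\,d/dt$. Set

$$\nu=t^{q-1}=\frac1{(1-q)\tau},\qquad a=\alpha-q\nu,\qquad \beta=t^m,\qquad \delta=\beta\epsilon=ct^{m-p},$$
$$\kappa=1-\theta\delta-\theta m\nu,\qquad \Delta=\theta(a+\delta)-1,\qquad \delta_\infty=\lim_{t\to+\infty}\delta\in\{0,c,+\infty\}.$$

Then $(t^r)'=r\nu t^r$ for every $r$, and (2) becomes

$$x''+ax'+\beta\big(\nabla f(x)+A^*\lambda\big)+\delta x=0,\qquad \lambda'+\delta\lambda=\beta\big(A(x+\theta x')-b\big).\tag{6}$$

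Condition (5) says that $\nu=O(\delta)$ and $\nu^2\delta\to0$. Its endpoint $s=p-q-1$ corresponds to $\delta=c\nu$.

The letters $C$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, inequalities hold for almost every sufficiently large $\tau$.

**Lemma 2.1.** We have $\|z_t\|\le\|z^*\|$ and $z_t\to z^*$. The path $z_t$ is locally Lipschitz, and
$$\|z_t'\|\le p\nu\|z^*\|,\qquad \int_{\tau_0}^{+\infty}\frac{\|z_t'\|^2}{\nu}\,d\tau<+\infty.$$
Moreover, $u:=\beta Ax_t'$ satisfies $\|u\|\le C\nu\delta$.

*Proof.* The operator $\mathcal T(x,\lambda)=(\nabla f(x)+A^*\lambda,\ b-Ax)$ is maximally monotone, its zero set is $\Omega$, and $\mathcal Tz_t=-\epsilon z_t$. The first assertion is therefore the classical convergence theorem for Tikhonov paths; see [21, Theorem 23.44] and [14, Lemma 2.1].

If $z_1,z_2$ are the points of the path with coefficients $\epsilon_1,\epsilon_2$, monotonicity gives
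$$\epsilon_1\|z_1-z_2\|^2\le(\epsilon_2-\epsilon_1)\langle z_2,z_1-z_2\rangle.$$
Hence the path is locally Lipschitz, and almost everywhere
$$\|z_t'\|^2\le p\nu\langle z_t,z_t'\rangle=\tfrac12p\nu\big(\|z_t\|^2\big)'.$$
Both estimates for $z_t'$ follow. Finally, (4) gives $u=\delta(\lambda_t'-p\nu\lambda_t)$. ∎

**Lemma 2.2.** Let $\ell>0$ be continuous with $\nu=O(\ell)$. Let $Z\ge0$ be locally absolutely continuous with $Z'+K\ell Z\le\phi$.

(i) If $\phi$ is integrable, or if $\phi=o(\ell)$, then $Z\to0$.

(ii) If $\nu=o(\ell)$ and $\phi=O(\ell t^r)$ for some $r\in\mathbb R$, then $Z=O(t^r)$.

*Proof.* Since $\int^{+\infty}\ell\,d\tau=+\infty$, (i) follows from Gronwall's formula. For (ii), note that $(t^r)'+K\ell t^r=(K+o(1))\ell t^r$. A large multiple of $t^r$ is thus eventually a supersolution. ∎

For $C^1$ curves $g,x:[\tau_0,+\infty)\to\mathcal X$ and times $\tau_1,\tau_2$ in either order, define
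$$\mathcal D[g,x]=\int_{\tau_1}^{\tau_2}\langle g(\tau)-g(\tau_1),x'(\tau)\rangle\,d\tau.$$

**Lemma 2.3.** Suppose that $x$ is injective and that, for some $N\ge2$ and $K>0$,

$$\mathcal D[g,x]\ge K\|g(\tau_2)-g(\tau_1)\|^N\qquad\text{for all }\tau_1,\tau_2\ge\tau_0.\tag{7}$$

Then there is a convex function $f:\mathcal X\to\mathbb R$ with Hölder continuous gradient such that $\nabla f(x(\tau))=g(\tau)$ for all $\tau\ge\tau_0$.

*Proof.* For the modulus $r\mapsto r^{1/(N-1)}$, [18, Theorem 4.11] states the following. Let $E$ be any subset of a Hilbert space $\mathcal X$, and let $\varphi:E\to\mathbb R$ and $\Gamma:E\to\mathcal X$ satisfy
$$\varphi(y_2)-\varphi(y_1)-\langle\Gamma(y_1),y_2-y_1\rangle\ge K\|\Gamma(y_2)-\Gamma(y_1)\|^N\qquad(y_1,y_2\in E).$$
Then $(\varphi,\Gamma)$ extends to $(f,\nabla f)$ with $f$ convex and of class $C^{1,1/(N-1)}$. Apply this to the image of $x$, with $\Gamma(x(\tau))=g(\tau)$ and $\varphi(x(\tau))=\int_{\tau_0}^\tau\langle g,x'\rangle$. The left side is then $\mathcal D[g,x]$. ∎

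## 3. Convergence analysis

Let $(x,\lambda)$ solve (2), and let $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0$. Put
$$X=x-x_t,\qquad \Lambda=\lambda-\lambda_t,\qquad v=x',\qquad w=\beta AX,\qquad M=\Lambda-\theta w,$$
$$G=\mathcal L_t(x,\lambda_t)-\mathcal L_t(x_t,\lambda_t),\qquad B=\beta D(x,x_t),\qquad h=\beta\nabla_x\mathcal L_t(x,\lambda_t).$$
By (4), $h=\beta(\nabla f(x)-\nabla f(x_t))+\delta X$. Together with convexity, (4) also gives

$$\beta G=B+\frac\delta2\|X\|^2,\qquad \langle h,X\rangle\ge B+\delta\|X\|^2.\tag{8}$$

From (4) and (6) we get $\Lambda'=-\delta\Lambda+w+\theta\beta Av-\lambda_t'$ and

$$\begin{aligned}X'&=v-x_t', & v'&=-av-h-\beta A^*\Lambda,\\ w'&=m\nu w+\beta Av-u,\qquad & M'&=-\delta M+\kappa w-\lambda_t'+\theta u.\end{aligned}\tag{9}$$

The next lemma will serve to prove both convergence and divergence. The energy of [1] is, up to the factor $\theta$, the case $\eta=\theta$, $\rho=1$.

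**Lemma 3.1.** For real $C^1$ functions $\eta$ and $\rho$, define

$$\mathcal E=\eta\beta G+\frac\eta2\|v\|^2+\langle X,v\rangle+\frac a2\|X\|^2+\frac{\eta\theta}2\|w\|^2+\eta\langle M,w\rangle+\frac\rho2\|M\|^2.\tag{10}$$

Then

$$\mathcal E'\le-(1-\eta'-\eta m\nu)B-d_X\|X\|^2-d_v\|v\|^2-d_w\|w\|^2-d_M\|M\|^2+d\langle M,w\rangle+F,\tag{11}$$

where
$$d_X=\delta-\tfrac12(a+\eta\delta)',\qquad d_v=a\eta-1-\tfrac12\eta',\qquad d_w=\theta-\eta(1-\theta\delta)-\tfrac12\theta\eta',$$
$$d_M=\rho\delta-\tfrac12\rho',\qquad d=\rho\kappa-1-\eta\delta+\eta m\nu+\eta',$$
$$F=-\langle x_t',v+aX\rangle-\rho\langle M,\lambda_t'\rangle-\eta p\nu\delta\langle X,x_t\rangle+(\rho\theta-\eta)\langle M,u\rangle.$$
If $f=0$ and $b=0$, then $B=F=0$ and (11) is an equality.

*Proof.* Differentiating $G=f(x)-f(x_t)+\langle\lambda_t,AX\rangle+\frac\epsilon2(\|x\|^2-\|x_t\|^2)$ and using (4), we find

$$\beta G'=\langle h,v\rangle+\langle w,\lambda_t'\rangle-\tfrac12p\nu\delta\|X\|^2-p\nu\delta\langle X,x_t\rangle.\tag{12}$$

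Let $\mathcal E_1$ be the sum of the first four terms of (10), and $\mathcal E_2$ the sum of the last three. By (9) and (12),
$$\begin{aligned}\mathcal E_1'={}&(\eta'+\eta m\nu)\beta G-\langle h,X\rangle-d_v\|v\|^2+\tfrac12(a'-\eta p\nu\delta)\|X\|^2\\&-\langle\Lambda,w+\eta\beta Av\rangle+\eta\langle w,\lambda_t'\rangle-\eta p\nu\delta\langle X,x_t\rangle-\langle x_t',v+aX\rangle,\\[1mm]
\mathcal E_2'={}&\eta\langle\Lambda,m\nu w+\beta Av-u\rangle+\langle\eta w+\rho M,-\delta M+\kappa w-\lambda_t'+\theta u\rangle\\&+\tfrac12\theta\eta'\|w\|^2+\eta'\langle M,w\rangle+\tfrac12\rho'\|M\|^2.\end{aligned}$$
Add these identities and substitute $\Lambda=M+\theta w$. The terms in $\langle\Lambda,Av\rangle$, $\langle w,\lambda_t'\rangle$ and $\langle w,u\rangle$ cancel. The coefficient of $\|w\|^2$ is
$$-\theta(1-\eta m\nu)+\eta\kappa+\tfrac12\theta\eta'=-d_w,$$
and those of $\langle M,w\rangle$ and $\|M\|^2$ are $d$ and $-d_M$. Now (8) and $\delta'=(m-p)\nu\delta$ give (11).

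If $f=0$ and $b=0$, then $z_t=0$ and the inequality in (8) is an equality. ∎

To state the rates, write $r_+=\max\{r,0\}$ and put
$$\mu=\min\{m_+,p\},\qquad \gamma=\begin{cases}\min\{1-q,\ 1+q+s-p\}&\text{under (S1)–(S4)},\\ 1-q-2p&\text{under (S5)}.\end{cases}$$

**Theorem 3.1.** Suppose that Assumption 2.1 and Condition (S) hold. Then every solution of (2) satisfies
$$\lim_{t\to+\infty}\|(x(t),\lambda(t))-(x^*,\lambda^*)\|=0.$$
If $\gamma>0$, then also
$$\|x(t)-x_t\|=O(t^{-\gamma}),\qquad \|\lambda(t)-\lambda_t\|+t^q\|\dot x(t)\|=O\big(t^{-\gamma+(m-p)_+/2}\big),$$
$$\|A(x(t)-x_t)\|=O(t^{-\gamma-\mu}),\qquad \mathcal L_t(x(t),\lambda_t)-\mathcal L_t(x_t,\lambda_t)=O(t^{-2\gamma-\mu}).$$

*Proof.* By Lemma 2.1, the first assertion follows once $X\to0$ and $\Lambda\to0$. We distinguish two cases.

**Case I: $\theta\delta_\infty<1$.** Here $m\le p$, $\delta$ is bounded, and $\kappa$ has a positive limit. Let $\ell=\delta$ under (S1)–(S4), and $\ell=\beta^{-2}$ under (S5). Then $\nu=O(\ell)$, $\ell=O(\delta)$, and $\nu/\ell$ is a constant multiple of $t^{-\gamma}$.

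*Step 1: the role of Condition (S).* Let $L=1+\|A\|$. We claim that, for some $K_0>0$,

$$\Theta:=\frac\Delta a+\frac{\delta}{4L^2\beta^2}\ge K_0\ell.\tag{13}$$

Under (S1) we have $m<-p$, so $\delta/\beta^2\to+\infty$ while $\Delta$ and $\ell$ are bounded. Under (S2) and (S4), $\Delta$ has a positive limit. Under (S3),
$$\frac\Theta\ell=\frac\theta a\Big(1-\frac{q\nu}\delta\Big)+\frac{t^{-2m}}{4L^2}.$$
Here $\nu/\delta\to0$ if $s>p-q-1$, and $\nu/\delta=1/c$ otherwise. Each of the four alternatives in (S3) therefore makes the lower limit positive. Under (S5),
$$\frac\Theta\ell=-\frac{\theta q}a\,t^{2p+q-1}+\frac c{4L^2}\longrightarrow\frac c{4L^2}.$$
This proves (13).

*Step 2: decay of the energy.* Choose $\eta=1/a+K_0\ell/2$ and

$$\rho=\frac{1+\eta\delta-\eta m\nu-\eta'}{\kappa},\tag{14}$$

so that $d=0$. We have $\eta',\eta''=O(\nu\ell)$ and $\rho'=O(\nu\delta)$, and both $\eta$ and $\rho$ have finite positive limits. Hence $d_X\ge\frac34\delta$ and $d_M\ge K\delta$. Furthermore,

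$$d_v=\tfrac12aK_0\ell+o(\ell)\ge K\ell,\qquad d_w+\frac\delta{4L^2\beta^2}=\Theta-\tfrac12K_0\ell(1-\theta\delta)+o(\ell)\ge K\ell.\tag{15}$$

Since $\|w\|\le L\beta\|X\|$, (11) gives
$$\mathcal E'\le-K\big(B+\delta\|X\|^2+\delta\|M\|^2+\ell\|v\|^2+\ell\|w\|^2\big)+F.$$
By Lemma 2.1,
$$|F|\le C(\|z_t'\|+\nu\delta)(\|X\|+\|M\|)+\|z_t'\|\,\|v\|.$$
Also $\mathcal E\le C(B+\|X\|^2+\|v\|^2+\|w\|^2+\|M\|^2)$. Young's inequality, (8) and $\ell=O(\delta)$ now yield

$$\mathcal E'+K\ell\mathcal E+K\beta G\le C\Big(\frac{\|z_t'\|^2}{\ell}+\nu^2\Big).\tag{16}$$

To bound $\mathcal E$ from below, complete the squares:
$$\mathcal E=\eta B+\frac{\|X+\eta v\|^2}{2\eta}+\frac{\|\rho M+\eta w\|^2}{2\rho}+\frac12\Big(a-\frac1\eta+\eta\delta\Big)\|X\|^2+\frac{\eta(\rho\theta-\eta)}{2\rho}\|w\|^2.$$
The fourth term is at least $\frac12\eta\delta\|X\|^2$. By (14) and (15), $\rho\kappa\ge\frac12$ and
$$\kappa(\rho\theta-\eta)=d_w+\eta\theta\delta-\tfrac12\theta\eta'\ge d_w\ge-\frac\delta{4L^2\beta^2}.$$
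So the fifth term is at least $-\frac14\eta\delta\|X\|^2$, and

$$\mathcal E\ge K\big(B+\|X+\eta v\|^2+\|\rho M+\eta w\|^2\big).\tag{17}$$

By Lemma 2.1, the right side of (16) is integrable and is $O(\ell t^{-2\gamma})$. Lemma 2.2 gives $\mathcal E\to0$, and $\mathcal E=O(t^{-2\gamma})$ if $\gamma>0$.

*Step 3: the individual variables.* Two of the equations (9) can be written as
$$X'=-\frac X\eta+\frac{X+\eta v}\eta-x_t',\qquad M'=-\Big(\delta+\frac{\kappa\rho}\eta\Big)M+\frac\kappa\eta(\rho M+\eta w)-\lambda_t'+\theta u.$$
By (17), both $Z=\|X\|$ and $Z=\|M\|$ satisfy $Z'+KZ\le C(\sqrt{\mathcal E}+\nu)$. Lemma 2.2 and (17) show that
$$\|X\|+\|M\|+\|v\|+\|w\|+\|\Lambda\|+\sqrt{\beta G}$$
tends to zero, and is $O(t^{-\gamma})$ if $\gamma>0$. To estimate $AX$, use $AX=w/\beta$ if $m\ge0$, and $\|AX\|\le L\|X\|$ if $m<0$. This proves every assertion except the rate for $G$ when $m<0$.

*Step 4: the rate for $G$ when $m<0$ and $\gamma>0$.* Put $W=G+\|v\|^2/(2\beta)$. By (9) and (12),
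$$W'\le-\frac{a+m\nu/2}\beta\|v\|^2-\langle\Lambda,Av\rangle+C\nu\|X\|\le-\frac\alpha{2\beta}\|v\|^2+C\beta\|\Lambda\|^2+C\nu\|X\|.$$
Here $\ell=\delta=o(\beta)$, $\nu=O(\delta t^{-\gamma})$ and $\beta\le1$. Adding (16) and using the rates already proved, we obtain
$$(W+\mathcal E)'+K\beta(W+\mathcal E)\le C\beta t^{-2\gamma}.$$
Lemma 2.2(ii) gives $G\le W=O(t^{-2\gamma})$.

**Case II: $\theta\delta_\infty\ge1$.** Here $m\ge p$, $\mu=p$, $\nu=t^{-\gamma}$, and eventually $\delta\ge1/\theta$. Fix a constant $\eta>\max\{1/\alpha,\theta\}$ and put
$$j=\frac\eta\theta-1>0,\qquad \psi=1-\frac1{\theta\delta}\longrightarrow\psi_\infty\in[0,1].$$
Let $\rho_0=j/\psi_\infty$ if $\psi_\infty>0$, and $\rho_0=j^2$ otherwise. Take
$$\rho=\frac\eta\theta+\frac{\rho_0}{\theta\delta}.$$
The last three terms of (10) then add up to $\frac\eta{2\theta}\|\Lambda\|^2+\frac{\rho_0}{2\theta\delta}\|M\|^2$. Since $\alpha\eta>1$, we have $K\mathcal N\le\mathcal E\le C\mathcal N$, where
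$$\mathcal N=B+\delta\|X\|^2+\|v\|^2+\|\Lambda\|^2+\delta^{-1}\|M\|^2.$$
Also $d_X\ge K\delta$ and $d_v\ge K$.

Consider the remaining quadratic form $Q=d_w\|w\|^2+d_M\|M\|^2-d\langle M,w\rangle$. Substituting the coefficients gives
$$Q=\frac{\eta\delta}\theta\|\Lambda\|^2-j\langle\Lambda,w\rangle+\frac{\rho_0}{\theta\delta}\langle M,\delta\Lambda-w\rangle-\frac{\rho'}2\|M\|^2+\frac{\rho_0m\nu}\delta\langle M,w\rangle.$$
With $w=(\Lambda-M)/\theta$, this becomes
$$\theta Q=(1+j\psi)\,\theta\delta\|\Lambda\|^2+(j+\rho_0\psi)\langle\Lambda,M\rangle+\rho_0\frac{\|M\|^2}{\theta\delta}+O\Big(\frac\nu\delta\Big)\big(\|\Lambda\|^2+\|M\|^2\big).$$
In the variables $\sqrt{\theta\delta}\,\Lambda$ and $M/\sqrt{\theta\delta}$, the first three terms have discriminant $(j-\rho_0\psi)^2-4\rho_0$. By the choice of $\rho_0$, its limit is negative. Therefore $Q\ge K(\delta\|\Lambda\|^2+\delta^{-1}\|M\|^2)$.

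Since $\rho\theta-\eta=\rho_0/\delta$, Lemma 2.1 gives
$$|F|\le C\nu\big(\|v\|+\delta\|X\|+\|M\|\big)\le C\nu\sqrt{\delta\mathcal N}.$$
Thus (11) implies $\mathcal E'+K\mathcal E\le C\nu^2\delta$, and Lemma 2.2(ii) yields $\mathcal N=O(\nu^2\delta)$. Consequently
$$\|X\|=O(\nu),\qquad \|\Lambda\|+\|v\|=O(\nu\sqrt\delta),\qquad \|w\|=O(\nu\delta),\qquad \beta G=O(\nu^2\delta).$$
These are the stated rates, and $\nu\sqrt\delta\to0$ by (5). ∎

We now pass from the Tikhonov path to the original problem.

**Theorem 3.2.** Suppose that Assumption 2.1 and Condition (S) hold, and that $\gamma>0$. Then every solution of (2) satisfies
$$\mathcal L(x(t),\lambda^*)-\mathcal L(x^*,\lambda^*)=o\big(t^{-p}+t^{-\gamma-\mu}\big),$$
$$\|Ax(t)-b\|+|f(x(t))-f(x^*)|=O\big(t^{-p}+t^{-\gamma-\mu}\big).$$
If $p<\gamma+\mu$, which is always true when $m\ge p$, then
$$t^p(Ax(t)-b)\to c\lambda^*,\qquad t^p\big(f(x(t))-f(x^*)\big)\to-c\|\lambda^*\|^2.$$

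*Proof.* The gap equals
$$D(x,x^*)=D(x,x_t)+D(x_t,x^*)+\langle\nabla f(x_t)-\nabla f(x^*),X\rangle.$$
The first term is at most $G=O(t^{-2\gamma-\mu})$. By (4),
$$\nabla f(x_t)-\nabla f(x^*)=-A^*(\lambda_t-\lambda^*)-\epsilon x_t.$$
Hence the second term is at most
$$\langle\nabla f(x_t)-\nabla f(x^*),x_t-x^*\rangle=\epsilon\langle z_t,z^*-z_t\rangle=o(\epsilon).$$
The third is at most $\|\lambda_t-\lambda^*\|\,\|AX\|+\epsilon\|x_t\|\,\|X\|=o(t^{-\gamma-\mu})+o(\epsilon)$. This proves the gap estimate. The other assertions follow from Theorem 3.1 and the identities
$$Ax-b=\epsilon\lambda_t+AX,\qquad f(x)-f(x^*)=D(x,x^*)-\langle\lambda^*,Ax-b\rangle.\qquad∎$$

**Remark 3.1.** Under (3), Condition (S) holds and $\gamma=1-\max\{q,p-q-s\}>0$. The results of [1] then compare with ours as follows.

- Case (i) of [1, Theorem 3.1] is $\gamma+m<0$. There the gap and the objective residual are bounded by $O(t^{-p}+t^{-(2\gamma+m)})$, and only when $2\gamma+m>0$. We replace $2\gamma+m$ by the larger exponent $\gamma$, with no extra condition.
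- Case (ii) is $\gamma+m\ge0$. There the distance to the path is $O(t^{-(\gamma-m)/2})$, and the same term appears in the residual bounds. Our exponents $\gamma$, $\gamma-(m-p)_+/2$ and $\gamma+\mu$ are all strictly larger when $\gamma+m>0$.
- The exponents $(\gamma-p)/2$ and $m$ in [1, Theorems 3.2 and 3.3] are also matched or exceeded.

For example, take $q=0.1$, $p=0.6$, $s=0.65$, one of the experiments in [1]. The best bound there for both $\|x(t)-x_t\|$ and $\|Ax(t)-b\|$ is $O(t^{-0.15})$. We obtain $O(t^{-0.9})$ and $(c\|\lambda^*\|+o(1))t^{-0.6}$, respectively.

## 4. Counterexamples

We first show that too little extrapolation causes failure already in dimension one.

**Proposition 4.1.** Suppose that (5) holds but none of (S1)–(S5) does. Let $\mathcal X=\mathcal Y=\mathbb R$, $f=0$, $Ax=\sigma x$ and $b=0$. If $\sigma$ is large enough, some solution of (2) does not converge to the unique saddle point $(0,0)$.

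*Proof.* We have $|m|\le p$, $\theta(\alpha+\delta_\infty)\le1$ and $\nu=O(\delta)$. With $k=\sigma\beta$, system (6) reads
$$x'=v,\qquad v'=-av-\delta x-k\lambda,\qquad \lambda'=-\delta\lambda+k(x+\theta v).$$
It is linear, so data at any time determine a solution on $[\tau_0,+\infty)$. In this proof, $C$ and $K$ do not depend on $\sigma\ge1$.

**Case I: $m<0$.** Then $\alpha\theta<1$, and eventually $k\le1$. Put
$$S=x^2+v^2+\lambda^2,\qquad E=\tfrac\theta2v^2+xv+\tfrac a2x^2+\tfrac12\lambda^2.$$
Direct differentiation gives
$$E'=(1-a\theta)v^2-\delta x(x+\theta v)-\delta\lambda^2+\tfrac12a'x^2\ge(1-\alpha\theta)v^2-C\delta S$$
and
$$\begin{aligned}\big(k(x-v)\lambda\big)'&=k^2(x^2+\lambda^2)+(1+a)kv\lambda+(\theta-1)k^2xv-\theta k^2v^2+O(\delta S)\\&\ge\tfrac12k^2(x^2+\lambda^2)-Cv^2-C\delta S.\end{aligned}$$
For a small fixed $e>0$, the function $\Psi=E+ek(x-v)\lambda$ therefore satisfies $\Psi'\ge(Kk^2-C\delta)S$. Since $m\ge-p$, we have $\delta/k^2\le c/\sigma^2$. So for large $\sigma$, $\Psi$ is nondecreasing after a time $T$ that does not depend on the solution.

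Take $(x,v,\lambda)=(0,0,1)$ at $T$. Then $CS\ge\Psi\ge\frac12$ from then on. If $(x,\lambda)\to0$, then $|v|$ eventually stays away from zero. This forces $|x|\to+\infty$, a contradiction.

**Case II: $m\ge0$.** Now $k\ge\sigma$ eventually. The failure of (S2)–(S5) leaves three possibilities:

1. $\Delta$ has a negative limit.
2. $\delta=c\nu$ and $\Delta=\theta(c-q)\nu$, where either $c<q$, or $c=q$ and $m>0$.
3. $m=p$ and $\Delta=-\theta q\nu$, where either $q>0$ and $2p\ge1-q$, or $q=0$ and $p>\frac12$.

In each of them, one of the following holds:

- (A) $\Delta<0$ and $\nu+\delta/\beta^2=O(|\Delta|)$.
- (B) $\Delta\equiv0$, and $\nu^2+\delta/\beta^2$ is integrable and $o(\delta)$.

Apply Lemma 3.1 with $\eta=1/a+\Delta/(2\alpha)\ge1/(2\alpha)$ and with $\rho$ given by (14). This is legitimate because $\theta\delta_\infty<1$. As $\Delta$ either has a negative limit or is a multiple of $\nu$, we have $\eta'=O(\nu|\Delta|+\nu^2)$. Also $\eta',\eta'',\rho'=O(\nu\delta)$. Thus $d_X,d_M\le C\delta$, and both
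$$d_v=\frac{a\Delta}{2\alpha}-\frac{\eta'}2\qquad\text{and}\qquad d_w=\Delta\Big(\frac1a-\frac{1-\theta\delta}{2\alpha}\Big)-\frac{\theta\eta'}2$$
are at most $-K|\Delta|+C\nu^2$. Equality holds in (11), so

$$\mathcal E'\ge(K|\Delta|-C\nu^2)(v^2+w^2)-C\delta(x^2+M^2).\tag{18}$$

Here $x=w/k$, and (9) gives

$$M'=-\Big(\frac1\theta-m\nu\Big)M+\frac\kappa\theta\lambda.\tag{19}$$

For $R=M+\kappa v/(\theta k)$, the terms in $\lambda$ cancel:
$$R'=-\Big(\frac1\theta-m\nu\Big)R+O\Big(\frac{|v|+|w|}k\Big).$$
Consequently

$$(\delta R^2)'\le-\frac\delta\theta R^2+\frac{C\delta}{k^2}(v^2+w^2),\qquad x^2+M^2\le2R^2+\frac C{k^2}(v^2+w^2).\tag{20}$$

Let $\Psi=\mathcal E-C_1\delta R^2$ with $C_1$ large. By (18) and (20),

$$\Psi'\ge\Big(K|\Delta|-C\nu^2-\frac{C\delta}{k^2}\Big)(v^2+w^2)+\delta R^2.\tag{21}$$

Young's inequality in (10) gives $\mathcal E\ge K(v^2+w^2)-C(x^2+M^2)$. Hence, for large $\sigma$,

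$$\Psi\ge K(v^2+w^2)-CR^2.\tag{22}$$

Under (A), (21) gives $\Psi'\ge0$ for large $\sigma$. Under (B), (21) and (22) give $\Psi'\ge-C(\nu^2+\delta/k^2)\Psi$, with an integrable coefficient. Choose $v=1$ and $w=R=0$ at a sufficiently late time. In both situations $\Psi$ then stays above a positive constant.

Suppose that $(x,\lambda)\to0$. Then $M\to0$ by (19), and so $w=(\lambda-M)/\theta\to0$. Since $\Psi\le C(x^2+v^2+w^2+M^2)$, the speed $|v|$ eventually stays away from zero. This is the same contradiction as in Case I. ∎

The next example accounts for the upper bound in (5). The motion of the Tikhonov path repeatedly builds up kinetic energy, part of which passes to the multiplier in a short pulse.

**Proposition 4.2.** Let $m>p$. There are a problem (1), with $\Omega\ne\emptyset$ and $\nabla f$ Hölder continuous, and a solution of (2) such that
$$\limsup_{t\to+\infty}\frac{\|\lambda(t)-\lambda_t\|}{\min\{1,\nu\sqrt\delta\}}>0.$$

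*Proof.* We prescribe the trajectory and obtain $f$ from Lemma 2.3. Fix $\chi\in C_c^\infty((-1,1))$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. For $n\ge n_0$, with $n_0$ large, put
$$T_n=2^n,\qquad I_n=[T_n-1,T_n+1],\qquad \chi_n=\chi(\cdot-T_n).$$
Let $\nu_n,\beta_n,\epsilon_n$ be the values of $\nu,\beta,\epsilon$ at $\tau=T_n$, and let $\omega=\omega_n=\beta_n\epsilon_n$. Then $\omega_n\to+\infty$. On $I_n$, the functions $a$, $\beta/\beta_n$, $\beta_n/\beta$, $\delta/\omega$, $\omega/\kappa$ and each of their derivatives are bounded uniformly in $n$. All constants below are independent of $n$. We write $J$ for the interval between $\tau_1$ and $\tau_2$, and $|J|$ for its length.

*Step 1: a fast curve of small amplitude.* Define $\zeta:\mathbb R\to L^2(\mathbb R)$ by $\zeta(r)=\chi(\cdot-r)$, and set
$$\xi_n(\tau)=\omega^{-1}\chi_n(\tau)\zeta(\omega\tau),\qquad P_n=-\frac{\beta_n}\beta\big(\xi_n''+a\xi_n'+\delta\xi_n\big).$$
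For $\tau_1,\tau_2\in I_n$ and $\chi_*=\chi_n(\tau_1)$, we claim that

$$\mathcal D[P_n,\xi_n]\ge K\chi_*^2\min\{1,\omega|J|\}^2-C|J|^2.\tag{23}$$

Put $\hat\chi=(\beta_n/\beta)\chi_n$. Then
$$\xi_n'=\chi_n\zeta'(\omega\tau)+\omega^{-1}\chi_n'\zeta(\omega\tau),\qquad P_n=-\omega\hat\chi\,\zeta''(\omega\tau)+\mathcal R,$$
with $\|\mathcal R\|\le C$ and $\|\mathcal R'\|\le C\omega$. Integration by parts in $L^2(\mathbb R)$ gives
$$\langle\zeta''(r),\zeta'(r)\rangle=0,\qquad \langle\zeta''(r_1),\zeta(r_2)\rangle=-\langle\zeta'(r_1),\zeta'(r_2)\rangle.$$

Suppose first that $|J|\le2/\omega$. For $\tau\in J$,
$$P_n(\tau)-P_n(\tau_1)=-\omega\hat\chi(\tau_1)\big(\zeta''(\omega\tau)-\zeta''(\omega\tau_1)\big)+O(\omega|J|),$$
$$\xi_n'(\tau)=\chi_*\zeta'(\omega\tau)+O(1/\omega).$$
Taking inner products and integrating, we get
$$\mathcal D[P_n,\xi_n]=\tfrac12\hat\chi(\tau_1)\chi_*\|\zeta'(\omega\tau_2)-\zeta'(\omega\tau_1)\|^2+O\big((\omega\chi_*+1)|J|^2\big).$$
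The ratio $\|\zeta'(r)-\zeta'(0)\|/|r|$ extends to a positive continuous function on $[-2,2]$. So the first term is at least $K\chi_*^2\omega^2|J|^2$, and (23) follows by Young's inequality.

Suppose next that $|J|\ge2/\omega$. As elements of $L^2(\mathbb R)$, $P_n(\tau_1)$ and $\xi_n(\tau_2)$ have disjoint supports. Hence
$$\mathcal D[P_n,\xi_n]=\int_{\tau_1}^{\tau_2}\langle P_n,\xi_n'\rangle\,d\tau+\langle P_n(\tau_1),\xi_n(\tau_1)\rangle.$$
On $J$, the integrand is $O(\chi_n+1/\omega)=O(\chi_*+|J|)$. The last term is at least $K\chi_*^2-C\chi_*/\omega$. The sum is thus at least $K\chi_*^2-C\chi_*|J|-C|J|^2$, and (23) follows again.

*Step 2: a pulse of the multiplier.* Define the real functions
$$M_n=\chi(\omega(\tau-T_n)),\qquad w_n=\frac{M_n'+\delta M_n}\kappa,\qquad l_n=M_n+\theta w_n,\qquad \phi_n=\frac{w_n}{\epsilon_n\beta},$$
$$Q_n=-\frac{\beta_n}\beta\big(\phi_n''+a\phi_n'+\delta\phi_n\big)-\omega l_n.$$
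They vanish for $|\tau-T_n|\ge1/\omega$, and

$$l_n'+\delta l_n=(1-\theta m\nu)w_n+\theta w_n'=\beta\epsilon_n(\phi_n+\theta\phi_n').\tag{24}$$

For each fixed $i$, we have $l_n^{(i)}=O(\omega^i)$, $\phi_n^{(i)}=O(\omega^{i-1})$ and $Q_n^{(i)}=O(\omega^{i+1})$. Also, uniformly in $\tau$,
$$l_n=\frac{(1-\theta m\nu)M_n+\theta M_n'}\kappa=-\chi'(\omega(\tau-T_n))+o(1).$$
Hence $\max|l_n|\ge1$ for large $n$.

These bounds give $|\mathcal D[Q_n,\phi_n]|\le C\min\{1,\omega|J|\}^2$. This quantity vanishes unless $J$ meets $[T_n-1/\omega,T_n+1/\omega]$. In that event, as $\omega\ge4$, either $\chi_*=1$ or $|J|\ge\frac14$. Therefore
$$|\mathcal D[Q_n,\phi_n]|\le C\chi_*^2\min\{1,\omega|J|\}^2+C|J|^2.$$
Together with (23), this shows that for a small fixed $e_1>0$,

$$\mathcal D[P_n,\xi_n]+e_1^2\,\mathcal D[Q_n,\phi_n]\ge-C|J\cap I_n|^2.\tag{25}$$

We have proved (25) for $\tau_1,\tau_2\in I_n$. It extends to all $\tau_1,\tau_2$, because projecting both times onto $I_n$ changes neither side.

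*Step 3: a slow coordinate.* Define $y$ by
$$y(\tau_0)=1,\qquad y'=e_0\Big(\nu^2+\nu\sum_{n\ge n_0}\chi\Big(\frac{\tau-T_n}2\Big)\Big),$$
and put $g_0=-\epsilon y-\beta^{-1}(y''+ay')$. The function $y$ increases strictly to a finite limit $y_\infty$, and $|y'|+|y''|+|y'''|\le Ce_0\nu$. Since $1/\beta\le C\epsilon$, we get $g_0'=\nu\epsilon(py+O(e_0))$. Fix $e_0>0$ so small that $K\nu\epsilon\le g_0'\le C\nu\epsilon$ on all of $[\tau_0,+\infty)$.

The number $\mathcal D[g_0,y]$ is the integral of the positive function $g_0'(r)y'(\tau)$ over one of the two triangles into which the diagonal $r=\tau$ cuts $J\times J$. Restricting to subintervals of $J$, we obtain

$$\mathcal D[g_0,y]\ge K\sum_n\epsilon_n\nu_n^2|J\cap I_n|^2,\qquad \mathcal D[g_0,y]\ge K(\epsilon\nu^3)(\underline\tau)\min\{1,|J|\}^2,\tag{26}$$

where $\underline\tau=\min\{\tau_1,\tau_2\}$.

*Step 4: the problem.* Let
$$\mathcal X=\mathbb R\oplus\bigoplus_{n\ge n_0}\big(L^2(\mathbb R)\oplus\mathbb R\big),\qquad \mathcal Y=\bigoplus_{n\ge n_0}\mathbb R,$$
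$$A\big(y,(\xi_n,\phi_n)_n\big)=(\epsilon_n\phi_n)_n,\qquad b=0.$$
With amplitudes $r_n=e_2\min\{1,\nu_n\sqrt{\omega_n}\}$, define the smooth curves
$$x=\big(y,(r_n\xi_n,\,e_1r_n\phi_n)_n\big),\qquad \lambda=(e_1r_nl_n)_n,\qquad g=\Big(g_0,\Big(\frac{r_nP_n}{\beta_n},\frac{e_1r_nQ_n}{\beta_n}\Big)_n\Big).$$
By construction and (24), they satisfy (6) with $g$ in place of $\nabla f(x)$.

Since $r_n^2/\beta_n\le e_2^2\epsilon_n\nu_n^2$, (25) and (26) show that for small $e_2>0$,
$$\mathcal D[g,x]\ge\tfrac12\mathcal D[g_0,y]\ge K(\epsilon\nu^3)(\underline\tau)\min\{1,|J|\}^2.$$
On the other hand, $\|g\|\le C\epsilon$ and $\|g'\|\le C\epsilon\delta$. As $\delta$ is bounded away from zero, every $N\ge2$ satisfies
$$\|g(\tau_2)-g(\tau_1)\|^N\le C^N(\epsilon^N\delta^2)(\underline\tau)\min\{1,|J|\}^2.$$
Choose $N$ so large that $\epsilon^{N-1}\delta^2=O(\nu^3)$. Then (7) holds. The curve $x$ is injective because $y$ is, so Lemma 2.3 provides a convex $f$ for which $(x,\lambda)$ solves (2).

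We have $x\to x_\infty=(y_\infty,0)$ and $g\to0$. Thus $\nabla f(x_\infty)=0$ and $Ax_\infty=0$, which gives $(x_\infty,0)\in\Omega$.

Finally, $\lambda(T_n-1)=0$ and $\max_{I_n}\|\lambda\|\ge e_1r_n$. By Lemma 2.1, $\lambda_t$ varies on $I_n$ by only $O(\nu_n)=o(r_n)$. Hence $\max_{I_n}\|\lambda-\lambda_t\|\ge e_1r_n/3$ for large $n$. ∎

We can now state the characterization.

**Theorem 4.1.** Let $\alpha,\theta,c,p>0$, $0\le q<1$ and $s\in\mathbb R$. System (2) has the selection property if and only if Condition (S) holds.

*Proof.* Sufficiency is Theorem 3.1. Suppose that (S) fails.

If $s<p-q-1$, then $\delta$ is integrable. For $f=0$, $A=0$ and $b=0$ on $\mathbb R$, the dual equation is $\lambda'=-\delta\lambda$. Its nonzero solutions do not tend to $\lambda^*=0$.

If $s\ge p+2-4q$, then $m>p$ and eventually $\nu^2\delta\ge c$. Proposition 4.2 gives a solution with $\lambda-\lambda_t\not\to0$, while $\lambda_t\to\lambda^*$.

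In the remaining case (5) holds, and Proposition 4.1 applies. ∎

For the system of Chbani et al. [12], who assumed $p<1$ and $\alpha\theta>1$ among other conditions, Theorems 4.1 and 3.2 give the following.

**Corollary 4.1.** Let $q=0$ and $s=p>0$. System (2) has the selection property if and only if either $(\alpha+c)\theta>1$, or $(\alpha+c)\theta=1$ and $p\le\frac12$. If $(\alpha+c)\theta>1$, the primal-dual gap is $o(t^{-p})$, and
$$t^p(Ax(t)-b)\to c\lambda^*,\qquad t^p\big(f(x(t))-f(x^*)\big)\to-c\|\lambda^*\|^2.$$

It remains to show that our estimate of the distance to the Tikhonov path is optimal.

**Proposition 4.3.** Suppose that (5) and one of (S1)–(S4) hold, and that $\gamma>0$. In the estimate
$$\|(x(t),\lambda(t))-(x_t,\lambda_t)\|=O\big(t^{-\gamma+(m-p)_+/2}\big)$$
given by Theorem 3.1, $O$ cannot be replaced by $o$.

*Proof.* For $m>p$ this is Proposition 4.2. Let $m\le p$, so that $t^{-\gamma}=c\nu/\delta$.

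Put $J_n=[2^n,(1+n^{-2})2^n]$ for large $n$. Let $\vartheta=1$ on these intervals and $\vartheta=\min\{1,\epsilon\}$ elsewhere. The function $y=\exp\big(p\int_{\tau_0}^\tau\nu\vartheta\big)$ increases strictly to a finite limit.

Take $\mathcal X=\mathcal Y=\mathbb R$, $A=0$ and $b=0$. Define $\nabla f(y)=-\epsilon y$ on the range of $y$, and extend $\nabla f$ continuously by constants. On that range its slope is $\epsilon(1-\vartheta)/\vartheta\in[0,1]$. So $f$ is convex with Lipschitz gradient, and (2) has global solutions. Moreover $\nabla f(\lim y)=0$, $x_t=y$, and $\nabla f$ is constant on each $y(J_n)$.

Suppose that some solution satisfies $x-y=o(t^{-\gamma})$. On each third of $J_n$, $y$ increases by at least $Kn^{-2}$, whereas $t^{-\gamma}$ is exponentially small in $n$. On the middle third we therefore have $x\in y(J_n)$, and (6) gives
$$x''+\alpha x'=-\delta(x-y)+q\nu x'=o(\nu).$$
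Here we used $x'=O(t^{-\gamma})$ from Theorem 3.1. Thus the increment of $x'+\alpha x$ over the middle third is $o(n^{-2})$. But $x'+\alpha x=\alpha y+O(t^{-\gamma})$ has increment at least $Kn^{-2}$ there, a contradiction. ∎

## 5. Conclusion

We have replaced the sufficient conditions (3) of Zhu, Hu and Fang by a necessary and sufficient one. A lower bound on $\theta$ is needed only in the band $|2q+s|\le p$, and on the upper edge of this band the Tikhonov constant $c$ adds to the damping $\alpha$. The same energy also improves the known convergence rates.

Two questions are left open. The example in Proposition 4.2 is infinite-dimensional and its gradient is only Hölder continuous, so the upper bound on $s$ may be relaxable for smaller classes of problems. We also do not know whether the residual bounds of Theorem 3.2 are optimal when $p>\gamma+\mu$.
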